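# Power-law clustering without inconsistency: large sample analysis for non-homogeneous normalized random measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized random measures with independent increments (NRMIs) that are used to produce power-law clustering have inconsistent posteriors at continuous distributions and biased credible sets at heavy-tailed discrete ones. We determine how much of this failure is forced by the clustering. For every self-decomposable jump measure and every non-atomic prior mean, we construct a non-homogeneous NRMI that has the same random partition as the homogeneous one and is consistent at every true distribution. For the partitions of the normalized generalized gamma and Pitman–Yor processes, the construction is conditionally conjugate, and the Bernstein–von Mises theorem holds with no bias term under a sharp tail condition. We then prove that no choice of Lévy intensity removes the need for such a condition. If the jump measure is self-decomposable and the number of clusters grows faster than $\log^2 n$, then the Bernstein–von Mises theorem fails at some distribution, whereas growth of order $\log^2 n$ is attainable. Finally, we show that this barrier can be crossed by irregular jump measures: there is an NRMI with polynomially many clusters that satisfies the Bernstein–von Mises theorem at every distribution.

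## 1 Introduction

Normalized random measures with independent increments (Regazzini et al., 2003) are among the standard priors of Bayesian nonparametrics. A main reason for preferring them to the Dirichlet process (Ferguson, 1973) is their clustering. A sample of size $n$ from the Dirichlet process contains about $\log n$ distinct values. A sample from the normalized generalized gamma process (NGGP; Lijoi et al., 2007), or from the related Pitman–Yor process (Pitman and Yor, 1997), contains about $n^\sigma$, where $0<\sigma<1$.

Consider the model
$$
X_1,\dots,X_n\mid P\overset{iid}{\sim}P,\qquad P\ \text{an NRMI with mean } H, \tag{1.1}
$$
and suppose that $\mathbf X=(X_1,\dots,X_n)$ is in fact a sample from a distribution $P_0$. Two questions arise.

(i) Can a prior keep the random partition of the NGGP, or of another standard NRMI, and be consistent at every $P_0$?

(ii) How many clusters can an NRMI generate if it is to satisfy the Bernstein–von Mises theorem at every $P_0$?

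Earlier work points to a conflict between power laws and frequentist validity. The Dirichlet process satisfies the Bernstein–von Mises theorem at every $P_0$ (Lo, 1983). The Pitman–Yor posterior converges to $\sigma H+(1-\sigma)P_0$ when $P_0$ is continuous (James, 2008), and similar results hold for species sampling and Gibbs-type priors (Jang et al., 2010; De Blasi et al., 2013). At a discrete $P_0$ it has a bias that can ruin coverage (Franssen and van der Vaart, 2022). Zhang and Hu (2022) found both effects for the NGGP. They concluded that, for intensities of gamma type, consistency leads back to the Dirichlet process and its generalized version, and they asked for more flexible consistent classes. Catalano and Lavenant (2023) quantified the distance between the NGGP and Dirichlet posteriors. Eggen et al. (2023) proved a Bernstein–von Mises theorem for extended gamma NRMIs with a finite shape measure, whose cluster growth is logarithmic.

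In the power-law priors just mentioned, the location of an atom is independent of its size. A non-homogeneous NRMI need not have this property, and its partition depends on the sizes only. We use this freedom to answer question (i) affirmatively for every self-decomposable jump measure (Theorem 5). For the NGGP and Pitman–Yor partitions, the bias also disappears at rate $\sqrt n$ under a tail condition on $P_0$ (Theorem 8).

Our main result on question (ii) is an impossibility theorem that allows any dependence between sizes and locations. For self-decomposable jump measures the limit is $\log^2n$ clusters (Theorem 9), and this limit is attained (Theorem 10). With $n^\sigma$ clusters, no rate of convergence at all holds at every $P_0$. Some regularity of the jump measure is essential here, as an example with polynomial growth shows (Theorem 12).

Section 2 recalls NRMIs and their posteriors. Sections 3 and 4 treat questions (i) and (ii), and Section 5 contains a discussion. The longer proofs are collected in the supplementary materials (Section 6).

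## 2 Normalized random measures with independent increments

### 2.1 Constructions of NRMIs

Let $\mathbb X$ be an uncountable Polish space. Let $(s_i,x_i)$ be the points of a Poisson process on $(0,\infty)\times\mathbb X$ with Lévy intensity $\nu(ds,dx)=\rho(ds|x)\alpha(dx)$. Here $\alpha$ is non-atomic and $\sigma$-finite, and each $\rho(\cdot|x)$ is nonzero and integrates $s\wedge1$. Allowing an infinite $\alpha$ is only a convenience, since a density can be moved into $\rho$.

The *jump measure* is $\bar\rho(ds)=\nu(ds,\mathbb X)$. We assume that it is infinite and integrates $s\wedge1$. The NRMI is then $P=\tilde\mu/T$, where $\tilde\mu=\sum_is_i\delta_{x_i}$ and $T=\tilde\mu(\mathbb X)$. It is homogeneous if $\nu$ is a product measure. Put
$$
\psi(u)=\int(1-e^{-us})\bar\rho(ds),\qquad \Psi(t)=\psi(e^t),\qquad \tau_m(u,x)=\int s^me^{-us}\rho(ds|x). \tag{2.1}
$$
We always have $\psi(u)=o(u)$ as $u\to\infty$, $0<\Psi'\le\Psi$ and $\Psi''\le\Psi'$. The prior mean is
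$$
H(dx)=\Big(\int_0^\infty\tau_1(u,x)e^{-\psi(u)}du\Big)\alpha(dx). \tag{2.2}
$$

The locations $x_i$ are distinct, so the law of the partition induced by the ties in (1.1) depends only on $\bar\rho$. Under (1.1), the number $K_n$ of distinct values satisfies
$$
K_n\sim\psi(n/T)\asymp\psi(n)\qquad\text{a.s.} \tag{2.3}
$$
Indeed, $N(u)=\sum_i(1-e^{-us_i})$ increases in $u$, has mean $\psi(u)$ and has variance at most $\psi(u)$. Chebyshev's inequality along $\psi(u)=1,4,9,\dots$ gives $N(u)\sim\psi(u)$ a.s. Given $\tilde\mu$, we have $K_n\sim N(n/T)$ a.s. by Karlin (1967).

The jump measure is *self-decomposable* if $\bar\rho(ds)=\omega(s)\,ds/s$ with $\omega$ nonincreasing. In that case $\Psi'(t)=\int(1-e^{-re^t})(-d\omega(r))$, so $\Psi''>0$. The Dirichlet, generalized Dirichlet, extended gamma, stable, inverse Gaussian and generalized gamma NRMIs all have self-decomposable jump measures.

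### 2.2 Posterior of NRMIs

Let $Y_1,\dots,Y_K$, with $K=K_n$, be the distinct observations, and let $n_1,\dots,n_K$ be their multiplicities. We write $\mathbb P_n$ for the empirical measure and $\gamma_m$ for a gamma variable with shape $m$ and unit scale.

**Theorem 1** (James et al., 2009). *Given $\mathbf X$, let $U_n$ have density proportional to $u^{n-1}e^{-\psi(u)}\prod_j\tau_{n_j}(u,Y_j)$. Given $\mathbf X$ and $U_n=u$, the measure $\tilde\mu$ is distributed as $\tilde\mu_u+\sum_jJ_j\delta_{Y_j}$, with independent terms. Here $\tilde\mu_u$ is completely random with intensity $e^{-us}\nu(ds,dx)$, and $J_j$ has law proportional to $s^{n_j}e^{-us}\rho(ds|Y_j)$.*

We use this version of the posterior throughout. It is convenient to put $\xi=\log U_n$ and
$$
\Lambda_m(t,x)=\frac{e^{mt}\tau_m(e^t,x)}{\Gamma(m)},\qquad b_m(t,x)=\partial_t\log\Lambda_m(t,x),\qquad B(t)=\sum_jb_{n_j}(t,Y_j).
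$$
The posterior density $\pi_n$ of $\xi$ satisfies
$$
\pi_n(t)\propto e^{-\Psi(t)}\prod_j\Lambda_{n_j}(t,Y_j),\qquad \pi_n'=(B-\Psi')\pi_n. \tag{2.4}
$$
Let $V_0=U_n\tilde\mu_{U_n}$, $V_j=U_nJ_j$ and $V=V_0+\sum_jV_j\delta_{Y_j}$, so that $P=V/V(\mathbb X)$. Given $\mathbf X$ and $\xi=t$,
$$
\mathbb EV_j=n_j-b_{n_j}(t,Y_j),\qquad \mathbb EV_0(A)=\int_A\Lambda_1(t,x)\alpha(dx),\qquad \operatorname{Var}V_0(A)\le\Psi'(t)-\Psi''(t). \tag{2.5}
$$
In particular $\mathbb EV_0(\mathbb X)=\Psi'(t)$.

The joint law of $(U_n,\tilde\mu)$ in Theorem 1 is $u^{n-1}e^{-u\tilde\mu(\mathbb X)}du$ times a measure that does not involve $u$. Hence, for every sample, $V(\mathbb X)$ is distributed as $\gamma_n$ and is independent of $P$. Let $\kappa_n=V_0(\mathbb X)/V(\mathbb X)$ be the mass that $P$ puts outside the sample, and let $\bar\kappa_n=\mathbb E[\kappa_n|\mathbf X]$. It follows that
$$
n\bar\kappa_n=\mathbb E[\Psi'(\xi)|\mathbf X]=\sum_j\big(n_j-\mathbb E[V_j|\mathbf X]\big). \tag{2.6}
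$$

If $\rho(ds|x)=\omega(s|x)\,ds/s$, then
$$
\Lambda_m(t,x)=\mathbb E\,\omega(\gamma_me^{-t}|x), \tag{2.7}
$$
and given $\xi=t$ the variable $V_j$ has density proportional to $v^{n_j-1}e^{-v}\omega(ve^{-t}|Y_j)$.

We compare the posterior with the Bayesian bootstrap $P_n^*$ (Rubin, 1981), which is the Dirichlet process with parameter $n\mathbb P_n$. Define
$$
\Delta_n=\inf\ \mathbb E\Big[\sup_A|P(A)-P_n^*(A)|\ \Big|\ \mathbf X\Big],
$$
where the infimum is over all couplings of the two conditional laws. Clearly $\Delta_n\ge\bar\kappa_n$.

**Lemma 2.** *Let $\rho(ds|x)=\omega(s|x)\,ds/s$.*

*(i) If every $\omega(\cdot|x)$ is nonincreasing, then $\Delta_n\le4\bar\kappa_n+e^{-n/6}$.*

*(ii) If $\omega(e^{-y}|x)=e^{\ell(y,x)}$, where $\ell$ is locally Lipschitz in $y$ with derivative $\ell'$, then*
$$
\Delta_n\le\frac4n\sum_j\mathbb E\big[\,|\ell'(-\log J_j,Y_j)|\ \big|\ \mathbf X\big]+e^{-n/6}.
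$$

## 3 Posterior consistency analysis for NRMIs with a prescribed partition

The posterior is consistent at $P_0$ if, $P_0^\infty$-a.s., it concentrates on every weak neighbourhood of $P_0$. The Bayesian bootstrap has this property, so it suffices to show that $\Delta_n\to0$ a.s.

**Assumption 3.** We have $\rho(ds|x)=\omega(s|x)\,ds/s$, where for each $x$ the function $\omega(\cdot|x)$ is nonincreasing and $\omega(0+|x)<\infty$.

No uniformity in $x$ is required, and $\int\omega(0+|x)\alpha(dx)$ may be infinite.

**Theorem 4.** *Under Assumption 3, $\Delta_n\to0$ almost surely for every $P_0$. Thus the posterior is consistent at every discrete, continuous or mixed distribution.*

Theorem 5 of Zhang and Hu (2022) also concerns non-homogeneous intensities. When their function $C_1$ vanishes, its statement overlaps with Theorem 4 for purely discrete or purely continuous $P_0$. Their proof takes limits separately in each of the $n$ terms of a sum, which calls for uniformity in $x$. We give a different proof because uniformity fails in the cases of interest: for the NGGP jump measure, $\sup_xb_1(t,x)\ge\Psi''(t)/\Psi'(t)\to\sigma$.

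Assumption 3 says that at each location the small jumps resemble those of a gamma process. It nevertheless allows every self-decomposable jump measure.

**Theorem 5.** *Let $\bar\rho$ be a self-decomposable jump measure and let $H$ be a non-atomic probability measure on $\mathbb X$. There is an NRMI with jump measure $\bar\rho$ and mean $H$ whose posterior is consistent at every $P_0$. For every $n$, its partition law is that of the homogeneous NRMI with intensity $\bar\rho\otimes H$.*

*Proof.* Write $\omega(s)=\int\omega_z(s)\lambda(dz)$ as a mixture of bounded nonincreasing functions. One such representation is always available:
$$
\omega_z(s)=\min\{\omega(s)/z,\,1\}^2,\qquad \lambda(dz)=\tfrac12\,dz\quad\text{on }(0,\infty). \tag{3.1}
$$
Let $h(z)=\iint e^{-us-\psi(u)}\omega_z(s)\,ds\,du$. Then $h>0$ and $\int h\,d\lambda=\int\psi'e^{-\psi}=1$. Since $H$ is non-atomic, there is a measurable map $\zeta$ on $\mathbb X$ that carries $H$ to $h(z)\lambda(dz)$. Put
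$$
\omega(s|x)=\omega_{\zeta(x)}(s),\qquad \alpha(dx)=H(dx)/h(\zeta(x)). \tag{3.2}
$$
Then $\zeta$ carries $\alpha$ to $\lambda$, so the jump measure is $\bar\rho$. The mean is $H$ by (2.2). Theorem 4 applies. ∎

For the most widely used power-law priors, a different mixture gives an explicit posterior.

**Example 6** (NGGP partition). Let $\omega(s)=as^{-\sigma}e^{-\theta s}/\Gamma(1-\sigma)$, where $a>0$, $0<\sigma<1$ and $\theta\ge0$. Use (3.2) with
$$
\omega_z(s)=e^{-zs},\qquad \lambda(dz)=\frac{a(z-\theta)^{\sigma-1}}{\Gamma(\sigma)\Gamma(1-\sigma)}\,dz\quad\text{on }(\theta,\infty).
$$
The intensity is $s^{-1}e^{-\zeta(x)s}ds\,\alpha(dx)$. This is an extended gamma process (Dykstra and Laud, 1981) with an infinite shape measure, and its normalization has exactly the partition law of the NGGP. Given $\mathbf X$, the variable $U_n$ has density proportional to
$$
u^{n-1}e^{-a(u+\theta)^\sigma/\sigma}\prod_{i=1}^n\big(u+\zeta(X_i)\big)^{-1}.
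$$
Given also $U_n=u$, the measure $\tilde\mu$ is extended gamma with shape $\alpha+n\mathbb P_n$ and rate $u+\zeta$. The posterior is consistent at every $P_0$.

**Example 7** (Pitman–Yor partition). Take $\theta=0$ in Example 6, and reweight the law of $\tilde\mu$ by a multiple of $T^{-\vartheta}$, where $\vartheta>-\sigma$. The ranked weights of $P$ then have the Poisson–Dirichlet$(\sigma,\vartheta)$ law (Pitman and Yor, 1997). The density of $U_n$ acquires the factor $u^\vartheta$, and the rest of the posterior is unchanged. The mean is $H$ if in (3.2) we take $h(z)\propto\int u^\vartheta e^{-\psi(u)}(u+z)^{-1}du$, normalized by $\int h\,d\lambda=1$. This prior is not an NRMI in general, but it too is consistent at every $P_0$; see Remark 14.

The mixture in Example 6 is the classical Thorin representation (Bondesson, 1992; James et al., 2008). James et al. (2005) constructed non-Dirichlet priors that share the Dirichlet partition law, and Lee et al. (2019) attached size-dependent marks to jumps for the purpose of simulation. Here the mark determines the location of the atom, and this is what removes the inconsistency.

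## 4 Bernstein–von Mises theorem for NRMIs with many clusters

We say that the *Bernstein–von Mises property* holds at $P_0$ if
$$
\sqrt n(P-\mathbb P_n)\mid\mathbf X\ \leadsto\ \mathbb B^o_{P_0} \tag{4.1}
$$
in $l^\infty(\mathbb F)$, in probability, for every countable, uniformly bounded $P_0$-Donsker class $\mathbb F$. Here $\mathbb B^o_{P_0}$ is the $P_0$-Brownian bridge, and convergence is in the bounded Lipschitz metric. Under (4.1), posterior quantile intervals for $Pf$ have their nominal asymptotic coverage whenever $f$ is bounded with positive variance. No bias correction is needed.

The Bayesian bootstrap satisfies (4.1) almost surely (Præstgaard and Wellner, 1993). Therefore $\sqrt n\Delta_n\to0$, in probability or almost surely, implies (4.1) in the same sense.

**Theorem 8.** *For the priors of Examples 6 and 7 and any $P_0$, we have $\sqrt n\Delta_n\to0$ in probability if and only if*
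$$
z^\sigma P_0(\zeta>z)\to0\qquad\text{as }z\to\infty. \tag{4.2}
$$
*Thus (4.2) implies the Bernstein–von Mises property at $P_0$. If $P_0$ is singular with respect to $H$, in particular if it is discrete, then (4.2) is also necessary for that property.*

To interpret (4.2), let $\mathbb X=\mathbb R^d$ and let $H$ have a positive density. We may take $\zeta$ to be an increasing function of $|x|$ for $x\ne0$. Since $h(z)\asymp1/z$, we have $H(\zeta>z)\asymp z^{\sigma-1}$, and (4.2) becomes
$$
P_0(|x|>r)=o\big(H(|x|>r)^{\sigma/(1-\sigma)}\big)\qquad\text{as }r\to\infty.
$$
Every compactly supported $P_0$ qualifies. If $H$ is Cauchy and $\sigma\le1/2$, so does every $P_0$ with a finite mean. The number of distinct observations plays no role, in contrast with the bias of order $\sigma K_n/n$ in the homogeneous case.

One might hope that a better placement of the atoms would remove the tail condition. The next theorem rules this out. It makes no assumption on $\rho(\cdot|x)$ beyond those of Section 2.1. Boundedness in probability refers to the joint law in which $\mathbf X\sim P_0^n$ and $P$ is drawn from the posterior.

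**Theorem 9.** *Let $P$ be any NRMI whose jump measure is self-decomposable or, more generally, satisfies $\Psi''>0$. Suppose that $\psi(u)/\log^2u\to\infty$.*

*(i) There are $P_0\ll H$ and a bounded measurable $f$ such that $\sqrt n(Pf-P_0f)$ is not bounded in probability. In particular, the Bernstein–von Mises property fails at $P_0$.*

*(ii) Suppose also that $\liminf_{u\to\infty}u\psi'(u)/\psi(u)>0$, as for the NGGP jump measure. Then for every positive sequence $r_n\to0$ there are $P_0\ll H$ and a bounded measurable $f$ such that $(Pf-P_0f)/r_n$ is not bounded in probability.*

Because $P_0\ll H$, the failure does not depend on the version of the posterior. The order $\log^2u$ cannot be improved.

**Theorem 10.** *Let $\bar\rho$ be self-decomposable, with $\psi(u)=O(\log^2u)$ and $\psi(u^2)=O(\psi(u))$ as $u\to\infty$. Then the NRMI defined by (3.1) and (3.2) satisfies $\sqrt n\Delta_n\to0$ almost surely for every $P_0$.*

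Together with (2.3), these two theorems give the following threshold.

**Corollary 11.** *Let $\bar\rho$ be self-decomposable and generate $K_n\asymp\log^pn$ clusters. There is an NRMI with jump measure $\bar\rho$ that has the Bernstein–von Mises property at every $P_0$ if and only if $p\le2$.*

Each $p\ge1$ occurs, for instance with $\omega(s)=\log^{p-1}(1/s)\,1\{s<1\}$. Our last result shows that Theorem 9 is false without a regularity assumption on the jump measure.

**Theorem 12.** *Let $H$ be non-atomic. For every sufficiently small $\sigma>0$ there is an NRMI with mean $H$ such that*

*(i) $cu^{\sigma/1.1}\le\psi(u)\le Cu^\sigma$ for $u\ge1$, with positive constants $c$ and $C$;*

*(ii) $\Delta_n=O(n^{-0.51})$ almost surely for every $P_0$.*

*This prior generates polynomially many clusters and has the Bernstein–von Mises property at every distribution.*

## 5 Discussion

The inconsistency of the NGGP and the Pitman–Yor process is not a consequence of their partition laws. It can be removed, with the partition law and the prior mean unchanged, by placing small atoms in regions of small prior probability. A regular partition law does restrict rates: root-$n$ inference at every distribution allows $\log^2n$ clusters and no faster growth.

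These results concern inference on bounded linear functionals. A posterior with $\sqrt n\Delta_n\to0$ gives probability $o(n^{-1/2})$ to a new value, so it will not estimate a missing mass of larger order. Theorem 12 is an existence result. Its proof takes $\sigma\le10^{-8}$ with no attempt at optimization, and the best attainable exponent is unknown. Theorems 9 and 10 also leave open some self-decomposable jump measures for which $\psi(u)/\log^2u$ oscillates strongly.

## 6 Supplementary Materials

Unnumbered constants $C$ may change from line to line.

### Proof of Lemma 2

All expectations are conditional on $\mathbf X$. Given $\xi$, couple each $V_j$ with a gamma variable $V_j^*$ of shape $n_j$ through their quantile functions, independently over $j$. The normalization of $V^*=\sum_jV_j^*\delta_{Y_j}$ is a version of $P_n^*$, and
$$
\sup_A|P(A)-P_n^*(A)|\le\frac{V_0(\mathbb X)+\sum_j|V_j-V_j^*|}{V^*(\mathbb X)}.
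$$
By (2.6), $\mathbb EV_0(\mathbb X)=\sum_j\mathbb E(V_j^*-V_j)$. Also $\Pr(\gamma_n<n/2)\le e^{-n/6}$. Hence
$$
\Delta_n\le\frac4n\sum_j\mathbb E|V_j-V_j^*|+e^{-n/6}.
$$

In case (i), the density of $V_j$ relative to that of $V_j^*$ is nonincreasing. Therefore $V_j\le V_j^*$, and the sum equals $n\bar\kappa_n$.

For (ii) we use the Stein kernel argument of Ley et al. (2017). Condition on $\xi=t$. Let $p$ be the density of $V_j^*$ and $pr$ that of $V_j$, and let $f$ be 1-Lipschitz. Put $c(v)=\operatorname{Cov}(f(V_j^*),1\{V_j^*\le v\})$. Both functions $v\pm f(v)$ are nondecreasing, so
$$
|c(v)|\le|\operatorname{Cov}(V_j^*,1\{V_j^*\le v\})|=vp(v).
$$
Since $pr$ is integrable, $vp(v)r(v)$ tends to zero along sequences approaching $0$ and $\infty$. Integration by parts gives
$$
|\mathbb Ef(V_j)-\mathbb Ef(V_j^*)|=\Big|\int c'r\Big|\le\int vp|r'|=\mathbb E|\ell'(t-\log V_j,Y_j)|.
$$
The quantile coupling attains the Wasserstein distance, so the same bound holds for $\mathbb E|V_j-V_j^*|$. ∎

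### Proof of Theorem 4

After moving a factor into $\alpha$, we may assume that $\omega(0+|x)=1$. Then $\Lambda_m\le1$ and $b_m\ge0$ by (2.7), and $\Psi$ is convex. Also
$$
\int_{-\infty}^0\Lambda_m(t,x)\,dt=\int\Pr(\gamma_m\le s)\rho(ds|x)<\infty.
$$
Thus (2.4) defines a density for every sample, and $\pi_n(t)\to0$ as $t\to\infty$.

**Lemma 13.** *Under Assumption 3, for every sample and every $t_0$,*
$$
n\bar\kappa_n\le1+e\,\Psi'(t_0)+\sup_{t\ge t_0}B(t).
$$

*Proof.* Let $\chi(t)=\min\{(t-t_0)_+,1\}$. By (2.4), $\int\chi(\Psi'-B)\pi_n=\int\chi'\pi_n\le1$. Moreover $(1-\chi)\Psi'\le\Psi'(t_0+1)\le e\Psi'(t_0)$. The claim follows from (2.6). ∎

Fix $M>0$ and let $e^t\ge Mn$. Since $\Lambda_{n_j}\le1$,
$$
\begin{aligned}
n_j-b_{n_j}(t,Y_j)&\ge\mathbb E[\gamma_{n_j}\omega(\gamma_{n_j}e^{-t}|Y_j)]=n_j\,\mathbb E\,\omega(\gamma_{n_j+1}e^{-t}|Y_j)\\
&\ge n_j\,\omega(2/M|Y_j)\Pr(\gamma_{n+1}\le2n).
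\end{aligned}
$$
Apply Lemma 13 with $e^{t_0}=Mn$, noting that $\Psi'(t_0)\le\psi(Mn)=o(n)$. The strong law of large numbers gives
$$
\limsup_n\bar\kappa_n\le1-\int\omega(2/M|x)P_0(dx)\qquad\text{a.s.}
$$
Let $M\to\infty$ through the integers and use Lemma 2(i). ∎

**Remark 14.** In Example 7, $V(\mathbb X)$ is distributed as $\gamma_{n+\vartheta}$, and $\pi_n'=(B+\vartheta-\Psi')\pi_n$. Identity (2.6) becomes
$$
(n+\vartheta)\bar\kappa_n=\mathbb E[\Psi'(\xi)|\mathbf X]=\vartheta+\sum_j(n_j-\mathbb E[V_j|\mathbf X]).
$$
The bounds on $\Delta_n$ and $\bar\kappa_n$ in Lemmas 2(i) and 13 therefore change by $O(1/n)$. The proofs of Theorems 4 and 8 are otherwise unaffected.

### Proof of Theorem 8

Here
$$
B(t)=\sum_{i=1}^n\frac{\zeta(X_i)}{e^t+\zeta(X_i)},\qquad \Psi'(t)=ae^t(e^t+\theta)^{\sigma-1}\le ae^{\sigma t}.
$$
Under (4.2),
$$
\int\frac{\zeta}{u+\zeta}\,dP_0=\int_0^\infty\frac{u}{(u+z)^2}P_0(\zeta>z)\,dz=o(u^{-\sigma}).
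$$
The function $B$ decreases. Lemma 13 with $e^{\sigma t_0}=\epsilon\sqrt n$ shows that the $P_0^n$-expectation of $n\bar\kappa_n$ is at most $ea\epsilon\sqrt n+o(\sqrt n)$. As $\epsilon$ is arbitrary, Lemma 2(i) gives $\sqrt n\Delta_n\to0$ in probability.

Conversely, suppose that $z^\sigma P_0(\zeta>z)\ge c>0$ along a sequence $z\to\infty$, and take $n=\lceil z^{2\sigma}\rceil$. With probability tending to one, at least $c\sqrt n/2$ observations satisfy $\zeta(X_i)>z$. On this event $B(t)\ge c\sqrt n/4$ for $t\le\log z$.

Choose $D\ge0$ with $ae^{-\sigma D}\le c/8$, and put $t_0=\log z-D$. By (2.4), $(\log\pi_n)'\ge c\sqrt n/8$ on $(-\infty,t_0]$. Hence the posterior probability of $\{\xi\le t_0-1\}$ tends to zero.

Now $\Psi'(t_0-1)\ge c'\sqrt n$ for some $c'>0$. By (2.5) and Chebyshev's inequality, $\sqrt n\kappa_n\ge c'/4$ with probability tending to one along the sequence. So $\sqrt n\Delta_n$ does not tend to zero in probability. If $P_0(A)=0$ and $H(A)=1$, then $P(A)-\mathbb P_n(A)=\kappa_n$, and (4.1) fails for $\mathbb F=\{1_A\}$. ∎

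### Proof of Theorem 9

In part (i) put $r_n=n^{-1/2}$. In part (ii) we may assume $r_n\ge1/n$. In both cases,
$$
\frac{nr_n}{\Psi'(t)}\to0\quad\text{and}\quad\frac t{\sqrt n}\to0\qquad\text{as }t\to\infty,\text{ where }n=\lceil\Psi(t)\rceil. \tag{6.1}
$$
In part (i), the first limit uses the convexity bound $\Psi'(t)\ge(\Psi(t)-\Psi(0))/t$.

Define
$$
w(t,x)=\log\frac{\Lambda_1(t,x)}{\Lambda_1(0,x)},\qquad g(t)=\frac{\Psi'(t)}{\Psi'(0)},\qquad G_t(dx)=\frac{\Lambda_1(t,x)}{\Psi'(t)}\alpha(dx),\qquad G=G_0.
$$
Each $G_t$ is a probability measure equivalent to $H$. The function $g$ is increasing, and it is integrable on $(-\infty,0]$. Since $b_1<1$, the function $t-w(t,x)$ increases in $t$, and it vanishes at $t=0$. Also
$$
\int e^{w(t,x)-w(t',x)}G_{t'}(dx)=\frac{g(t)}{g(t')}. \tag{6.2}
$$
A sample from $Q\ll G$ has no ties, so $\pi_n(t)\propto\exp\{\sum_iw(t,X_i)-\Psi(t)\}$. Write $\Pr_Q$ for the joint law of such a sample and the posterior variables.

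We shall use one bound from empirical process theory. If $Z(t,x)\in[0,L]$ is continuous and nondecreasing in $t$ on a compact interval, then for a sample from $Q$,
$$
\mathbb E\sup_t|(\mathbb P_n-Q)Z(t,\cdot)|\le CL/\sqrt n, \tag{6.3}
$$
with $C$ universal. Indeed, cutting the range of $QZ(t,\cdot)$ into pieces of length $\delta^2L$ gives at most $1+\delta^{-2}$ brackets of $L_2(Q)$-size $\delta L$. The bracketing maximal inequality then applies (van der Vaart and Wellner, 1996, Theorem 2.14.2).

Suppose, for a contradiction, that $(Pf-Qf)/r_n$ is bounded in $\Pr_Q$-probability for every $Q\ll G$ and every bounded measurable $f$.

**Step 1: A locally uniform bound on $\Psi'(\xi)$.** We use a category argument, a tool brought to Bayesian asymptotics by Freedman (1965). Give the probability measures $Q\ll G$ the distance $\sup_A|Q(A)-Q'(A)|$, and give the bounded measurable functions the supremum norm. Both spaces are complete. The sets
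$$
\big\{(Q,f):\ \Pr\nolimits_Q(|Pf-Qf|>Mr_n)\le1/20\ \text{ for all }n\big\},\qquad M=1,2,\dots,
$$
are closed, because each probability is lower semicontinuous in $(Q,f)$. They cover the product space, so one of them has interior points. By linearity in $f$, there are an open ball $\mathcal U_0$ of radius $2\eta<1$ and a constant $C_1$ such that
$$
\Pr\nolimits_Q(|Pf-Qf|>C_1r_n)\le1/10\qquad\text{for all }Q\in\mathcal U_0,\ \|f\|_\infty\le1,\ n\ge1.
$$

Let $\mathcal U$ be the concentric ball of radius $\eta$, and fix $Q\in\mathcal U$ and $n$. Choose sets $S_1,S_2,\dots$ that are independent under $G$, each of $G$-measure $\eta$. By orthogonality, $1_{S_l}\to\eta$ in the weak-star topology of $L_\infty(G)$. Hence $Q_l=Q(\cdot|S_l^c)$ belongs to $\mathcal U_0$ for large $l$. Since $Q_l(S_l)=0$ and $\Pr(\gamma_n>10n)\le1/10$,
$$
\Pr\nolimits_{Q_l}\big(V_0(S_l)>10C_1nr_n\big)\le1/5. \tag{6.4}
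$$

Given $\xi=t$, the law of $V_0(S_l)$ does not depend on the sample. Its mean $\Psi'(t)G_t(S_l)$ tends to $\eta\Psi'(t)$, and its variance is at most $\Psi'(t)$. Put $C_2=\max(40C_1/\eta,\,32/\eta^2)$. If $\Psi'(t)>C_2nr_n$, Chebyshev's inequality shows that the event in (6.4) has conditional probability at least $1/2$ for all large $l$.

For large $l$, the densities $dQ_l^n/dQ^n$ are uniformly bounded. They converge weak-star to $1$, as is seen by testing against product functions. The law of $\xi$ under $\Pr_{Q_l}$ therefore converges setwise to its law under $\Pr_Q$, and is bounded by a constant multiple of it. Letting $l\to\infty$ in (6.4) gives
$$
\Pr\nolimits_Q\big(\Psi'(\xi)>C_2nr_n\big)\le2/5\qquad\text{for all }Q\in\mathcal U,\ n\ge1. \tag{6.5}
$$

From now on, fix $Q\in\mathcal U$ with a bounded, strictly positive density $q=dQ/dG$. Fix also $\epsilon\in(0,1/4)$ such that $\mathcal U$ contains the closed ball of radius $2\epsilon$ around $Q$.

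**Step 2: Under $\Pr_Q$, the variable $\xi$ tends to $+\infty$.** Fix $t^*\in\mathbb R$. We have $\int b_1(t^*,x)G_{t^*}(dx)=\Psi''(t^*)/\Psi'(t^*)>0$. By continuity in $t$, there is $\delta>0$ such that, with $I=[t^*-\delta,t^*+\delta]$, the set
$$
A=\{x:\ b_1(t,x)\ge\delta\text{ for all }t\in I\}
$$
has $Q(A)>0$. By (2.5),
$$
n^{-1}\mathbb E_Q[V(A);\,\xi\in I]\le(1-\delta)Q(A)\Pr\nolimits_Q(\xi\in I)+o(1).
$$
Our hypothesis implies $V(A)/n\to Q(A)$ in probability, so the left side is at least $Q(A)\Pr_Q(\xi\in I)-o(1)$. Thus $\Pr_Q(\xi\in I)\to0$. By a finite covering, the same holds for every compact interval.

For $t\in[-1,0]$ we have $w(t,x)\ge-1$. Hence
$$
\pi_n(t)\le\exp\Big\{n+\Psi(0)+\sum_iw(t,X_i)\Big\}\qquad\text{for all }t. \tag{6.6}
$$
By (6.2),
$$
\Pr\nolimits_Q(\xi<-M)\le e^{\Psi(0)}\int_{-\infty}^{-M}\big(e\|q\|_\infty g(t)\big)^ndt,
$$
which tends to zero if $M$ is large enough. This proves the claim.

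**Step 3: Near-maxima of a truncated log likelihood.** For $t\ge0$, put
$$
\bar w(t,x)=\max\{w(t,x),-t/\epsilon\},\qquad \phi(t)=\int\bar w(t,x)Q(dx).
$$
The function $\phi$ is continuous and $\phi(0)=0$. We claim that $\limsup_{t\to\infty}\phi(t)\ge-3$.

Suppose instead that $\phi<-3$ on $[M,\infty)$. Let $\Psi(t_n)=n$. By (6.1) and (6.3), applied to $t-\bar w(t,x)$, we have with probability tending to one
$$
\sum_iw(t,X_i)\le-2n\qquad\text{for all }t\in[M,t_n].
$$
Then (6.6) and Step 2 give $\Pr_Q(\xi>t_n)\to1$. This contradicts (6.5) and (6.1), and the claim follows.

Consequently there are $D\ge0$ and arbitrarily large $t_0$ such that
$$
\phi(t)\le\phi(t_0)+D\qquad\text{for }0\le t\le t_0. \tag{6.7}
$$
If $\phi$ is bounded above, this follows from the claim. Otherwise we take record points of $\phi$.

**Step 4: A contamination that violates (6.5).** For such a $t_0$, let $S=\{x:w(t_0,x)\ge-t_0/\epsilon\}$. Since
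$$
-D\le\phi(t_0)\le t_0-(1+1/\epsilon)\,t_0\,Q(S^c),
$$
we have $Q(S^c)\le\epsilon$ when $t_0$ is large. For $0\le t\le t_0$, (6.7) gives
$$
\int_Sw(t,\cdot)\,dQ-\frac t\epsilon Q(S^c)\le\phi(t)\le\int_Sw(t_0,\cdot)\,dQ-\frac{t_0}\epsilon Q(S^c)+D.
$$
Thus $Q_S=Q(\cdot|S)$ satisfies
$$
\int\{w(t,x)-w(t_0,x)\}Q_S(dx)\le2D\qquad\text{for }0\le t\le t_0. \tag{6.8}
$$

Put $Q'=(1-\epsilon)Q_S+\epsilon G_{t_0}$, which lies in $\mathcal U$, and let $n=\lceil\Psi(t_0)\rceil$. Generate a sample from $Q'$ by first choosing the component of each observation. Let $\mathcal I$ index the observations from $Q_S$, and let $m=n-|\mathcal I|$.

For $x\in S$ and $t\in[0,t_0]$, the function $t-w(t,x)$ takes values in $[0,(1+1/\epsilon)t_0]$. By (6.1), (6.3) and (6.8), the event $E$ on which
$$
\frac{\epsilon n}2\le m\le\frac n2\qquad\text{and}\qquad\sup_{0\le t\le t_0}\sum_{i\in\mathcal I}\{w(t,X_i)-w(t_0,X_i)\}\le(2D+1)n
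$$
has probability tending to one as $t_0\to\infty$.

For $t\in[t_0-1,t_0]$ we have $w(t,x)-w(t_0,x)\ge-1$ and $\Psi(t)\le n$. Therefore
$$
\pi_n(t)\le\exp\Big\{2n+\sum_i\big(w(t,X_i)-w(t_0,X_i)\big)\Big\}\qquad\text{for all }t.
$$
Fix $c\in(0,1)$, and integrate this bound over $\{t:\Psi'(t)\le c\Psi'(t_0)\}\subset(-\infty,t_0]$. By (6.2), the $m$ observations from $G_{t_0}$ contribute a factor with conditional mean at most $c^m$. On $E$, the other observations contribute at most $e^{(2D+1)n}$ when $t\ge0$. When $t<0$ they contribute at most
$$
e^{(2D+1)n}\prod_{i\in\mathcal I}e^{w(t,X_i)},
$$
and given $\mathcal I$ this product has mean at most $(2\|q\|_\infty g(t))^{n-m}\le(2\|q\|_\infty)^ng(t)$. Hence
$$
\Pr\nolimits_{Q'}\big(E,\ \Psi'(\xi)\le c\Psi'(t_0)\big)\le\Big(t_0+\int_{-\infty}^0g\Big)\big(2\|q\|_\infty e^{2D+3}c^{\epsilon/2}\big)^n.
$$
The right side tends to zero if $c$ is a small enough constant. So $\Psi'(\xi)>c\Psi'(t_0)$ with probability tending to one. By (6.1), $c\Psi'(t_0)>C_2nr_n$ for large $t_0$. This contradicts (6.5). ∎

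### Proof of Theorem 10

If $\omega$ is bounded, then so is $\Psi'$, and (2.6) gives $\bar\kappa_n=O(1/n)$. Assume therefore that $L(y)=\omega(e^{-y})$ increases to infinity. We have
$$
\Psi(t)=\int\big(1-\exp(-e^{t-y})\big)L(y)\,dy.
$$
It follows that $tL(t)\le2\Psi(2t)$, and so $L(t)=O(t)$. Splitting the integral at $0$ and $t$ then gives $\Psi(t)\le tL(t)+O(t)$. Convexity gives $\Psi'(t)\le\Psi(2t)/t$. Using both growth assumptions, we obtain for large $t$
$$
L(t)\asymp\Psi(t)/t,\qquad \Psi'(2t)\le C\Psi(t)/t\le C\sqrt{\Psi(t)}. \tag{6.9}
$$
In particular $L(2y)\le CL(y)$ for large $y$. So there is $p$ such that $L(y)\le C(y/y')^pL(y')$ whenever $y\ge y'$ and $y'$ is large.

Fix $\epsilon\in(0,1)$, define $t_0$ by $\Psi(t_0)=\epsilon n$, and put $L_0=L(t_0/2)$. For large $n$ we have $\sqrt{\epsilon n}/C\le t_0\le n$. Let $a(x)=\min\{L_0/\zeta(x),1\}^2$. By (2.7) and (3.1), the following bounds hold for $m\le n$:

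- $\Lambda_m(t,x)\ge a(x)\Pr(\gamma_n\le e^{t_0/2-1})\ge(1-n^{-2})a(x)$ for $t\in[t_0-1,t_0]$.
- $\Lambda_m(t,x)\le a(x)\,\mathbb E\max\{L(t-\log\gamma_1)/L_0,1\}^2\le C(t/t_0)^{2p}a(x)$ for $t\ge t_0$.
- $\Lambda_m(t,x)\le1=a(x)$ for all $t$, if $\zeta(x)\le L_0$.

The number $N$ of observations with $\zeta(X_i)>L_0$ is $o(n)$ almost surely, because $L_0\to\infty$. By convexity, $\Psi(t)-\Psi(t_0)\ge(t/t_0-1)(\epsilon n-\Psi(0))$ for $t\ge t_0$. Hence, almost surely for large $n$ and all $t\ge2t_0$,
$$
\pi_n(t)\le2\{C(t/t_0)^{2p}\}^Ne^{\Psi(t_0)-\Psi(t)}\le e^{-\epsilon nt/(4t_0)}.
$$
Since $\Psi'(t)=O(t)$, this range contributes $o(1)$ to $\mathbb E[\Psi'(\xi)|\mathbf X]$. By (2.6) and (6.9),
$$
n\bar\kappa_n\le\Psi'(2t_0)+o(1)\le C\sqrt{\epsilon n}+o(1),
$$
with $C$ independent of $\epsilon$. Let $\epsilon\to0$ along a sequence and apply Lemma 2(i). ∎

### Proof of Theorem 12

On the scale $y=-\log s$, the intensity will alternate between nearly flat *plateaus* and deep *pits*, both common to all locations. In the middle of the $k$th pit we put a high *peak*, present only on a set $\mathbb X_k$. The peaks create the clusters. When the sample has many distinct values, most of them lie outside $\mathbb X_k$, and they keep $\xi$ out of the $k$th pit.

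**Step 1: The intensity.** Fix $\sigma\le10^{-8}$. For $k\ge1$ put
$$
m_k=1.1^{k-1}m_1,\quad M_k=e^{m_k},\quad y_k=\frac{m_k}\sigma,\quad d_k=\frac{y_k}{100},\quad p_k=y_k+5d_k,\quad \epsilon_k=M_k^{-3/5}.
$$
Take $m_1\ge100$ so large that $2\epsilon_kd_k\le1$ for all $k$. Note that $2^k\le M_k$ and $y_{k+1}=y_k+10d_k$.

Let $\ell_0$ be the continuous function with
$$
\ell_0(y)=\begin{cases}-M_k^{25}&\text{if }|y-y_k|\le2d_k\quad\text{(pit)},\\[2pt] m_k/4-\epsilon_k|y-p_k|&\text{if }|y-p_k|\le2d_k\quad\text{(plateau)},\end{cases}
$$
which is linear between consecutive intervals and has slope $1$ to the left of the first pit. It is nonnegative on the plateaus.

Partition $\mathbb X$ into sets $\mathbb X_k$ of positive $H$-measure, and let $\alpha=\sum_k2^{-k}H(\cdot|\mathbb X_k)$. For $x\in\mathbb X_k$, let $\ell(y,x)$ equal $\log(2^kM_k)$ when $|y-y_k|\le1$, equal $\ell_0(y)$ when $|y-y_k|\ge2$, and be linear in between. Set $\omega(e^{-y}|x)=e^{\ell(y,x)}$. By (2.2), the prior mean is a mixture of the measures $H(\cdot|\mathbb X_k)$, with positive weights that do not depend on the partition. We choose the partition so that the numbers $H(\mathbb X_k)$ are these weights. The prior mean is then $H$.

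From the definition,
$$
\ell(y,x)\le2\sigma y+1,\qquad |\ell'(y,x)|\le2e^{28\sigma y_+}. \tag{6.10}
$$
The function $\int e^{\ell(y,x)}\alpha(dx)$ is at most $Ce^{\sigma y}$ everywhere, and at least $M_k$ on $[y_k-1,y_k]$. Hence
$$
\Psi(t)\le Ce^{\sigma t},\qquad \Psi(t)\ge\tfrac12M_k\ge\tfrac12e^{\sigma t/1.1}\quad\text{for }t\in[y_k,y_{k+1}]. \tag{6.11}
$$
This proves (i).

**Step 2: Bounds valid for all $t$.** Write $\pi_n=e^F/Z$, where $F(t)=\sum_j\log\Lambda_{n_j}(t,Y_j)-\Psi(t)$. Put
$$
R(t)=\sum_j\mathbb E\big[\,|\ell'(-\log J_j,Y_j)|\ \big|\ \mathbf X,\xi=t\big].
$$
By Lemma 2(ii), it suffices to prove that $\int R\pi_n=O(n^{0.49})$ almost surely. From (2.7) and (6.10),
$$
\Lambda_m(t,x)\le e^{2\sigma t+2},\qquad F(t)\le K(2\sigma t+2)-\Psi(t). \tag{6.12}
$$

Given $\xi=t$, the variable $-\log J_j$ has density proportional to $\varphi(y)e^{\ell(y,Y_j)}$, where $\varphi(y)=\exp\{n_j(t-y)-e^{t-y}\}$. Let $p$ be the smallest $p_k$ with $p_k\ge t+1$, so that $p\le1.1t_++C$. For $y'\in[p-1,p]$ and $y\ge p$, we have $\ell(y',Y_j)\ge0$ and $\varphi(y)\le e^{1-(y-p)}\varphi(y')$. The normalized density at $y\ge p$ is therefore at most $\exp\{1-(y-p)+\ell(y,Y_j)\}$. With (6.10) and (6.11), this gives
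$$
R(t)\le CKe^{30\sigma p}\le CK(1+\Psi(t))^{37}. \tag{6.13}
$$

If $L\ge K^{1.1}/2$ and $L$ exceeds a suitable constant, then (6.11) and (6.12) imply $F\le-\Psi/2$ on $\{\Psi\ge L\}$. Consequently
$$
\int_{\{\Psi\ge L\}}R(t)e^{F(t)}dt\le e^{-L/4}. \tag{6.14}
$$

**Step 3: Localization.** From now on $n$ is large. Call $k$ *wide* if $M_k\ge n^{1/4000}$. In that case $d_k\ge250\log n$. Let $m\le n$ and $d=d_k/10$. Direct integration on $(0,e^{-d})$, together with $\Pr(\gamma_m>v)\le2^me^{-v/2}$, gives
$$
\mathbb E\big[1+\gamma_m^{-1/2};\ |\log\gamma_m|>d\big]\le5e^{-md/2}.
$$
Since $30\sigma y_{k+1}=3300\sigma d_k$, it follows from (6.10) that for wide $k$, all $t\le y_{k+1}$ and all $x$,
$$
\mathbb E\Big[\big((1+|\ell'|)e^\ell\big)(t-\log\gamma_m,x);\ |\log\gamma_m|>d\Big]\le e^{-md_k/40}\le n^{-2}. \tag{6.15}
$$
Thus $\Lambda_m(t,x)$ is governed by the *window* $W_t=[t-d_k/10,\,t+d_k/10]$:
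$$
(1-n^{-2})\inf_{y\in W_t}e^{\ell(y,x)}\le\Lambda_m(t,x)\le\sup_{y\in W_t}e^{\ell(y,x)}+e^{-md_k/40}. \tag{6.16}
$$
Integrating $e^F$ over $[p_k-1,p_k]$, we obtain for every wide $k$
$$
\log Z\ge F_k:=K\big(m_k/4-\epsilon_kd_k/5\big)-\Psi(p_k)-1. \tag{6.17}
$$
Here $\Psi(p_k)\le CM_k^{1.05}$ by (6.11).

**Step 4: The case $K\le n^{1/200}$.** The smallest wide $k$ in (6.17) gives $\log Z\ge-n^{1/200}-1$. By (6.14), the set $\{\Psi\ge n^{1/100}\}$ contributes $o(1)$ to $\int R\pi_n$. On its complement, (6.13) gives $R\le Cn^{0.375}$.

**Step 5: The case $K>n^{1/200}$.** Now every $k$ with $M_k\ge K^{1/20}$ is wide. The smallest wide index tends to infinity with $n$. So, almost surely for large $n$,
$$
\mathbb P_n(\mathbb X_k)\le1/2\qquad\text{for all wide }k. \tag{6.18}
$$
This is the only property of the sample that we use.

The largest $k$ with $M_k^{1.05}\le K$ has $m_k>0.865\log K$. By (6.17),
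$$
\log Z\ge0.215\,K\log K.
$$
By (6.14), we may discard the set $\{\Psi\ge K^{1.1}/2\}$. On its complement $R\le CK^{42}$, so we may also discard any part of it that has posterior probability $O(e^{-K^{1/4}})$.

By (6.12), the integral of $e^F$ over $\{\sigma t\le0.1\log K\}$ is at most $Ce^{0.2K\log K+2K}$. We discard this set as well. The remaining values of $t$ fill an interval of length $O(\log K)$. Each belongs to some $[y_k-d_k,\,y_{k+1}-d_{k+1}]$ with $M_k\ge K^{0.09}$, so $k$ is wide. Put $I_k=[y_k+d_k,\,y_{k+1}-d_{k+1}]$. There are four cases.

*(a) $|t-y_k|\le d_k$.* The window lies in the pit. For $Y_j\notin\mathbb X_k$, (6.16) gives
$$
\Lambda_{n_j}(t,Y_j)\le2\exp\{-\min(M_k^{25},\,n_jd_k/40)\}.
$$
Use (6.12) for the other factors. By (6.18),
$$
F(t)\le3Km_k-\min(M_k^{25},\,nd_k/80)\le0,
$$
because $M_k^{23}\ge K^2$ and $d_k\ge10^6m_k$.

*(b) $t\in I_k$ and $M_k<K^{0.85}$.* The window avoids the peaks, and $\ell\le m_k/4$ on it. Hence $F(t)\le0.2125\,K\log K+1$.

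*(c) $t\in I_k$, $M_k\ge K^{0.85}$ and $|t-p_k|\ge d_k$.* On the window, $\ell\le m_k/4-0.9\epsilon_kd_k$. By (6.16), $\Psi'=\int\Lambda_1\,d\alpha\le2M_k^{1/4}$ throughout $I_k$, so $|\Psi(t)-\Psi(p_k)|\le10d_kM_k^{1/4}$. Therefore
$$
F(t)\le F_k+2-d_k\big(0.7K\epsilon_k-10M_k^{1/4}\big).
$$
Since $\Psi(t)<K^{1.1}/2$, (6.11) gives $M_k<K^{1.1}$. Thus $K\epsilon_k\ge K^{0.34}$ and $M_k^{1/4}\le K^{0.275}$. It follows that $F(t)\le\log Z-K^{1/3}$.

*(d) $M_k\ge K^{0.85}$ and $|t-p_k|<d_k$.* The window lies in the plateau, where $|\ell'|\le\epsilon_k\le K^{-0.51}$ and $\ell\ge0$. By (6.15) and (6.16),
$$
R(t)\le K(\epsilon_k+2n^{-2})\le K^{0.49}+1.
$$

Cases (a), (b) and (c) together have posterior probability $O(e^{-K^{1/4}})$. Hence $\int R\pi_n\le K^{0.49}+O(1)$. Together with Step 4, this proves (ii). ∎
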